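\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={475pt,670pt},centering]{geometry}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem*{theo*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kk}{\mathrm{k}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eh}{\mathsf{e}_h}
\newcommand{\Kh}{\mathcal{K}(h)}
\newcommand{\dn}{^{\downarrow}}

\title[Leaky cordons sanitaires]{Worst vaccinations: Leaky cordons sanitaires, optimal margins and inherited connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the allocations of a perfect vaccine which, for a given cost, maximize the effective reproduction number $R_e$ of a possibly infinite-dimensional metapopulation. Delmas, Dronnier and Zitt proved that a \emph{cordon sanitaire} is never one of these ``worst'' strategies.

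For every irreducible kernel and every cost in their framework, we prove that a cordon sanitaire beats the worst strategy of the same cost by an explicit margin, even if the cordon leaks slightly. For kernels bounded by $1$ with connectivity $h$, and for the uniform cost, we show that the optimal margin is $h^{(\kappa+o(1))/\sqrt h}$, and we compute $\kappa$ in both the symmetric and the general case. Finally, for symmetric kernels, we prove that a worst strategy of cost $c$ leaves a population with connectivity at least $h^{(\arccos c+o(1))/\sqrt h}$. This constant is also optimal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Worst vaccinations in metapopulation models}

Consider a population made of $N$ groups with relative sizes $\mu_1,\dots,\mu_N$, and write its next-generation matrix as $K_{ij}=\kk(i,j)\mu_j$. If a fraction $\eta_i$ of group $i$ is left \textbf{non-vaccinated}, the effective reproduction number $R_e(\eta)$ is the spectral radius of $K\cdot\mathrm{Diag}(\eta)$; see Hill and Longini~\cite{HL}. The uniform cost of this strategy is $C(\eta)=\sum_i(1-\eta_i)\mu_i$. Delmas, Dronnier and Zitt~\cite{DDZ,DDZex} studied the ``best'' (Pareto optimal) and the ``worst'' (anti-Pareto optimal) strategies for the pair $(C,R_e)$, with a kernel on a measure space in place of the matrix. Our results hold for kernels, although this introduction uses matrices.

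A \emph{cordon sanitaire} is a strategy after which the non-vaccinated population falls into two parts $A$ and $B$, with no transmission from $A$ to $B$. According to~\cite[Proposition~5.3]{DDZ}, it is never anti-Pareto optimal: one can waste extra doses on one of the two parts without changing $R_e$. This argument needs the separation to be perfect. It also gives no estimate of the \emph{deficit}
\[
 D(\eta)=\max\{R_e(\xi)\,\colon\, C(\xi)\ge C(\eta)\}-R_e(\eta),
\]
which measures how much better $\eta$ is than the worst use of the same budget. The purpose of this paper is to remove both limitations.

\subsection{A leaky cordon sanitaire is not the worst strategy}

Split the groups into two sets $A$ and $B$, with non-vaccinated sizes $a=\sum_{A}\eta_i\mu_i>0$ and $b=\sum_B\eta_i\mu_i>0$. The leak of this cut is the geometric mean of the transmissions across it in the two directions, so it vanishes for a cordon sanitaire. In Theorem~\ref{th:general}, we prove for irreducible kernels an inequality of the form:
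\[
 \text{deficit}+\text{leak}\ \ge\ \gamma>0,
\]
where $\gamma$ is explicit and does not involve the number of groups. The kernel need not be bounded or symmetric, and the cost is any continuous decreasing function. The case of a zero leak gives back~\cite[Proposition~5.3]{DDZ} in its full generality; see Remark~\ref{rem:recover}.

\subsection{Optimal margin and inherited connectivity}\label{sec:intro-sharp}

The margin has to depend on how well the population is connected before vaccination. Define the flux from $A$ to $B$ by $Q(B,A)=\sum_{i\in B,j\in A}\eta_i\mu_i\,\kk(i,j)\,\eta_j\mu_j$. Call \emph{connectivity} of $\eta$ the infimum of $Q(B,A)/(ab)$ over all cuts, and connectivity of $\kk$ that of the strategy $\un$. The next statement is a particular case of Theorems~\ref{th:margin} and~\ref{th:inherit} and Proposition~\ref{prop:sharp}; see Remark~\ref{rem:profiles}.

\begin{theo*}
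Suppose that $0\le\kk\le1$, that $\kk$ has connectivity at least $h$, and that the cost is uniform. The following holds as $h\to0$, uniformly over all such populations and kernels.
\begin{enumerate}[(i)]
\item Fix $a\ge b>0$ with $a+b<1$. Every cordon sanitaire with sizes $a$ and $b$ satisfies:
\[
 D(\eta)\ge h^{(\arccos(-a)+o(1))/\sqrt h}.
\]
If $\kk$ is symmetric, then $\arccos(-a)$ may be replaced by $\arccos(1-2a)$.
\item Fix $c\in(0,1)$. If $\kk$ is symmetric, every anti-Pareto optimal strategy with cost $c$ has connectivity at least $h^{(\arccos c+o(1))/\sqrt h}$.
\end{enumerate}
None of the three constants can be decreased.
\end{theo*}

The bounds in (i) persist under a leak of the same exponential order. For symmetric kernels we also find the best constant for the admissible leak. For non-symmetric kernels we obtain its order, but not its best constant.

The closest quantitative result we know is due to Nikiforov~\cite{Nik}. If a connected graph has $N$ nodes, diameter $d$ and spectral radius $\rho$, then its proper subgraphs have spectral radius less than $\rho-1/(N\rho^{2d})$. This compares a subgraph with the whole graph, whereas the deficit compares it with an unknown optimizer of the same size. Moreover, $N$ has no analogue for general kernels. Nikiforov's proof rests on a lower bound for Perron eigenvectors that goes back to Schneider~\cite{Schn}. We follow the same general plan, with a dimension-free Harnack inequality in place of that bound. The underlying qualitative fact, that irreducibility is equivalent to a strong maximum principle, can be found in~\cite{CMS}. Our extremal examples are weighted and oriented relatives of those of~\cite{Nik} and of the kite graphs of~\cite{TT}.

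\subsection{Organization of the paper}

Section~\ref{sec:setting} recalls the kernel framework. Section~\ref{sec:general} contains the Harnack inequality and the general result on leaky cordons. We derive the asymptotic bounds for bounded kernels in Section~\ref{sec:bounded}, and prove that they are optimal in Section~\ref{sec:examples}.

\section{Setting, notations and previous results}\label{sec:setting}

\subsection{Kernel operators}

Let $(\Omega,\mathcal F,\mu)$ be a non-zero $\sigma$-finite measure space, and let $p,q\in(1,\infty)$ be conjugate exponents. A kernel is a measurable function $\kk\colon\Omega^2\to\mathbb R_+$. We always assume that its double norm
\[
 \norm{\kk}_{p,q}=\Big(\int\norm{\kk(x,\cdot)}_q^p\,\mu(\mathrm dx)\Big)^{1/p}
\]
is finite. The operator $Tg(x)=T_\kk g(x)=\int\kk(x,y)g(y)\,\mu(\mathrm dy)$ is then compact on $L^p$, with norm at most $\norm{\kk}_{p,q}$. We write $T^*$ for its adjoint, $M_g$ for the multiplication by $g$, and $M_E=M_{\ind E}$. We set $\kk(x,E)=T\ind E(x)$ and $\kk(F,E)=\int_F\kk(x,E)\,\mu(\mathrm dx)$. The kernel is \emph{irreducible} if $\kk(E^c,E)>0$ whenever $E$ and $E^c$ both have positive measure. Relations between functions are understood a.e.

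We use two classical facts. If the spectral radius $\rho(T)$ is positive, then it is an eigenvalue with a non-negative eigenfunction (Krein--Rutman). If $\kk$ is irreducible and non-zero, then $\rho(T)>0$, and both $T$ and $T^*$ have an a.e.\ positive eigenfunction for this eigenvalue~\cite[Theorems~V.5.2 and~V.6.6]{Schae}.

\subsection{Anti-Pareto optimal strategies}

We refer to~\cite[Sections~3 and~5]{DDZ} for this subsection. The set $\Delta$ of strategies consists of the measurable functions $\eta\colon\Omega\to[0,1]$. The function $R_e(\eta)=\rho(TM_\eta)=\rho(M_\eta T)$ is non-decreasing, homogeneous and weak-* continuous, and $R_0=R_e(\un)$. A cost is a weak-* continuous function $C$ on $\Delta$ with $C(\un)=0$ and $C(\xi)>C(\eta)$ whenever $\xi\le\eta$ and $\xi\ne\eta$. We set:
\[
 R_e^\star(c)=\max\{R_e(\xi)\,\colon\,C(\xi)\ge c\}
 \qquad\text{and}\qquad
 D(\eta)=R_e^\star(C(\eta))-R_e(\eta)\ge0 .
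\]
A strategy is \emph{anti-Pareto optimal} if one cannot increase one of $C$ and $R_e$ without decreasing the other. Its deficit is then zero. For an irreducible non-zero kernel, there are anti-Pareto optimal strategies of every cost~\cite[Proposition~5.1]{DDZ}. For any kernel with $R_0>0$, there are disjoint sets $\Omega_i$, on each of which $\kk$ is irreducible and non-zero, such that:
\begin{equation}\label{eq:atoms}
 R_e(\eta)=\max_iR_e(\eta\ind{\Omega_i})\quad\text{for all }\eta\in\Delta .
\end{equation}

\subsection{Cuts and leaks}

A \emph{cut} of $\eta$ is a partition $(A,B)$ of $\Omega$ with $\eta\ind A\neq0$ and $\eta\ind B\ne0$. The operator $TM_\eta$ is bounded on $L^p(\eta\mu)$. Using the operator norm on that space, we define the \emph{leak} of the cut by:
\[
 \Lambda_p=\big(\norm{M_ATM_\eta M_B}\,\norm{M_BTM_\eta M_A}\big)^{1/2}.
\]
In~\cite{DDZ}, a strategy $\eta\ne0$ is a \emph{cordon sanitaire} if $\kk$ restricted to $\{\eta>0\}$ is not irreducible. This means exactly that $\eta$ has a cut with $\Lambda_p=0$.

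Let $f>0$ with $\int f\rd\mu=1$. The isometry $g\mapsto f^{-1/p}g$ from $L^p(\mu)$ onto $L^p(f\mu)$ commutes with multiplication operators. It turns $\kk$ into the kernel $f(x)^{-1/p}\kk(x,y)f(y)^{-1/q}$, which has the same double norm, and it leaves $R_e$, $D$ and $\Lambda_p$ unchanged. We therefore assume from now on that \textbf{$\mu$ is a probability measure}.

\section{A Harnack inequality and leaky cordons sanitaires}\label{sec:general}

We show in Section~\ref{sec:harnack} that a function with $Tg\le Mg$ cannot decay too fast. In Section~\ref{sec:resolvent}, we bound the resolvent of $TM_\xi$ by such functions. The two are combined in Section~\ref{sec:leaky}.

\subsection{A Harnack inequality}\label{sec:harnack}

For a finite measurable function $g\ge0$ and $s\in(0,1)$, set $g\dn(s)=\sup\{\tau\,\colon\,\mu(g\ge\tau)\ge s\}$. Then $\mu(g>g\dn(s))\le s\le\mu(g\ge g\dn(s))$. The next proof adapts to level sets the counting of consecutive layers by which one bounds the diameter of a graph of given edge-connectivity; see for instance~\cite{CS}.

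\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let $0<\alpha<\beta<1$, $J\in(0,1]$, $M\ge1$ and $\theta\in(0,1/4]$. Let $W\le1$ be a kernel with $W(E^c,E)\ge J$ whenever $\alpha\le\mu(E)\le\beta$. If $g\ge0$ and $T_Wg\le Mg$, then:
\[
 g\dn(\beta)\ge\Big(\frac{\theta\sqrt J}{M}\Big)^{3+(1+3\theta)(\beta-\alpha)/\sqrt J}\,g\dn(\alpha).
\]
\end{lemma}

\begin{proof}
We may assume that $\tau=g\dn(\alpha)>0$. Set $z=\theta\sqrt J/M$ and $E_j=\{g\ge\tau z^j\}$ for $j\geq 0$. For $j\geq 1$, set $F_j=E_j\setminus E_{j-1}$ and $w_j=\mu(F_j)$. For $x\notin E_i$, we have $W(x,E_j)\le T_Wg(x)/(\tau z^j)\le Mz^{i-j}$.

Suppose that $\mu(E_n)\le\beta$ for some $n\ge3$. For $1\le j\le n-2$, we get:
\begin{align*}
 J\le W(E_j^c,E_j)
 &=W(F_{j+1},F_j)+W(F_{j+1},E_{j-1})+W(F_{j+2},E_j)+W(E_{j+2}^c,E_j)\\
 &\le w_jw_{j+1}+Mz\,(w_{j+1}+w_{j+2})+Mz^2 .
\end{align*}
With $y_j=(w_j+w_{j+1})/(2\sqrt J)$, this gives $1-\theta^2\le y_j^2+2\theta y_{j+1}$. Hence $1-\theta^2\le y_j+2\theta y_{j+1}$, this being obvious if $y_j\ge1$. We sum over $j$ and use $\sum_{j=1}^{n-1}y_j\le(\beta-\alpha)/\sqrt J$ to obtain:
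\[
 n-2\le\frac{1+2\theta}{1-\theta^2}\,\frac{\beta-\alpha}{\sqrt J}\le(1+3\theta)\frac{\beta-\alpha}{\sqrt J}.
\]
This fails for $n=\lfloor3+(1+3\theta)(\beta-\alpha)/\sqrt J\rfloor$. For this $n$, we thus have $\mu(E_n)>\beta$, so $g\dn(\beta)\ge\tau z^n$.
\end{proof}

\subsection{A bound on the resolvent}\label{sec:resolvent}

For $\xi\in\Delta$ and $t\in(0,1]$, let $\xi_t=\xi+t(1-\xi)$. This is the strategy obtained by withholding a fraction $t$ of the doses.

\begin{lemma}\label{lem:dual}
Let $\kk$ be irreducible and non-zero, and let $\xi\ne\un$. Set $\rho_t=R_e(\xi_t)\ge tR_0$, and let $u>0$ in $L^q$ satisfy $T^*(\xi_tu)=\rho_tu$. Then $R_e(\xi)\le R_e(\xi_{t/2})<\rho_t$. For $f\ge0$ in $L^p$, the function $g=(\rho_t-TM_{\xi_{t/2}})^{-1}f$ satisfies $0\le(r-TM_\xi)^{-1}f\le g$ for all $r\ge\rho_t$, as well as:
\begin{equation}\label{eq:dual}
 Tg\le\frac{2\rho_t}{t}\,g,\qquad T^*u\le\frac{\rho_t}{t}\,u,\qquad
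 \frac{t\rho_t}{2}\int(1-\xi)\,ug\rd\mu\le\int uf\rd\mu .
\end{equation}
\end{lemma}

\begin{proof}
The function $u$ exists because $\xi_t\geq t$. For every $w\in L^p$, we have:
\[
 \int\xi_tu\,(\rho_t-TM_{\xi_{t/2}})w\rd\mu=\rho_t\int(\xi_t-\xi_{t/2})\,uw\rd\mu=\frac{t\rho_t}2\int(1-\xi)\,uw\rd\mu .
\]
Taking for $w$ the positive eigenfunction of $TM_{\xi_{t/2}}$ gives $R_e(\xi_{t/2})<\rho_t$. Taking $w=g$ gives the last inequality in~\eqref{eq:dual}. The two resolvents are compared term by term in their Neumann series. The remaining inequalities follow from $\xi_{t/2}\ge t/2$ and $\xi_t\ge t$.
\end{proof}

\subsection{A leaky \emph{cordon sanitaire} is not the worst strategy}\label{sec:leaky}

The normalization of $T$ in the next statement only amounts to multiplying $\kk$ by a constant.

\begin{theorem}[Deficit and leak cannot both be small]\label{th:general}
Let $\kk$ be an irreducible non-zero kernel with $\norm T\le1$, let $C$ be a cost, and let $(A,B)$ be a cut of $\eta\in\Delta$. There exist $t,\sigma,J\in(0,1]$ such that:
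\begin{enumerate}[a)]
\item $C(\xi_t)\ge C(\eta)$ for $\xi=\eta\ind A$ and for $\xi=\eta\ind B$;
\item $3\sigma\le\min(\mu(A),\mu(B))$, and $\max(\norm{M_ET},\norm{TM_E})\le tR_0/2$ whenever $\mu(E)\le\sigma$;
\item $(\kk\wedge1)(E^c,E)\ge J$ whenever $\sigma\le\mu(E)\le1-\sigma$.
\end{enumerate}
For any such numbers, we have:
\[
 D(\eta)+\Lambda_p\ \ge\ \gamma:=\frac{\sigma t^3R_0^2}{11}\Big(\frac{t\sqrt J}{8}\Big)^{10/\sqrt J}.
\]
\end{theorem}

\begin{proof}
The number $t$ exists because $C$ is continuous and $C(\xi)>C(\eta)$ for both choices of $\xi$. The number $\sigma$ exists because, by dominated convergence, the double norms of $\ind E(x)\kk(x,y)$ and $\kk(x,y)\ind E(y)$ tend to $0$ with $\mu(E)$.

For $J$, we use a compactness argument which is known for symmetric kernels~\cite{BBCR}. Set $W=\kk\wedge1$. Suppose that $W(E_n^c,E_n)\to0$ with $\mu(E_n)\in[\sigma,1-\sigma]$, and let $f$ be a weak limit point of $\ind{E_n}$ in $L^2$. As $T_W$ is compact on $L^2$, the kernel $\kk$ vanishes on $\{f<1\}\times\{f>0\}$, and both sets have positive measure. Irreducibility applied to $\{f>0\}$ gives $f>0$ a.e. Applied to $\{f=1\}$, it then gives $f<1$ a.e. So $\kk=0$, a contradiction.

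\medskip
We now prove the inequality. Let $r=R_e^\star(C(\eta))$ and let $\xi$ be $\eta\ind A$ or $\eta\ind B$. By a), we have $tR_0\le\rho_t\le r\le1$. Take $f,g,u$ as in Lemma~\ref{lem:dual}. We apply b) to the sets $\{u>u\dn(\sigma)\}$ and $\{g>g\dn(\sigma)\}$ in the equations $\rho_tu=T^*(\xi_tu)$ and $\rho_tg=f+T(\xi_{t/2}g)$. This gives:
\begin{equation}\label{eq:top}
 \norm u_q\le u\dn(\sigma)+\tfrac12\norm u_q
 \qquad\text{and}\qquad
 \norm g_p\le g\dn(\sigma)+\rho_t^{-1}\norm f_p+\tfrac12\norm g_p .
\end{equation}
Set $H=(8/(t\sqrt J))^{5/\sqrt J}$. We apply Lemma~\ref{lem:harnack} to $W$ and to its transpose, with $M=2/t$ and $\theta=1/4$. It shows that $ug\ge H^{-2}u\dn(\sigma)g\dn(\sigma)$ outside a set of measure at most $2\sigma$. Since $\int(1-\xi)\rd\mu\ge3\sigma$, we deduce from~\eqref{eq:dual} and~\eqref{eq:top} that $g\dn(\sigma)\le4H^2\norm f_p/(\sigma t\rho_t)$. Using~\eqref{eq:top} again, we get:
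\[
 \norm{(r-TM_\xi)^{-1}}\le\frac{10H^2}{\sigma t\rho_t}.
\]
If $w\in L^p$ and $f=(r-TM_\xi)w$, then $rw=f+(r-TM_\xi)^{-1}T(\xi f)$. As $\norm{\xi f}_p\le\norm f_{L^p(\xi\mu)}$ and $r\ge\rho_t\ge tR_0$, it follows that:
\begin{equation}\label{eq:coercive}
 \gamma\norm w_{L^p(\xi\mu)}\le\norm{(r-TM_\xi)w}_{L^p(\xi\mu)} .
\end{equation}

We may assume that $D=D(\eta)<\gamma$. Then $R_e(\eta)=r-D>0$, since $\gamma\le tR_0$. Let $v$ be a corresponding eigenfunction of $TM_\eta$. Let $n_A$ and $n_B$ be the norms of $v\ind A$ and $v\ind B$ in $L^p(\eta\mu)$; they are not both zero. Since $(r-TM_{\eta\ind A})v=Dv+T(\eta\ind Bv)$, and symmetrically, \eqref{eq:coercive} gives:
\[
 (\gamma-D)\,n_A\le\norm{M_ATM_\eta M_B}\,n_B
 \qquad\text{and}\qquad
 (\gamma-D)\,n_B\le\norm{M_BTM_\eta M_A}\,n_A .
\]
Hence $n_A$ and $n_B$ are both positive. Multiplying the two inequalities yields $\gamma-D\le\Lambda_p$.
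\end{proof}

\begin{remark}[Reducible kernels]\label{rem:recover}
Let $\kk$ be any kernel with $R_0>0$, and let $\eta\neq0$ be anti-Pareto optimal. By~\eqref{eq:atoms} and the monotonicity of $C$, the strategy $\eta$ vanishes outside one of the sets $\Omega_i$. Its deficit is still zero for the irreducible problem on $\Omega_i$ with cost $\xi\mapsto C(\xi\ind{\Omega_i})-C(\ind{\Omega_i})$. After normalization, Theorem~\ref{th:general} gives an explicit positive lower bound on the leak of each cut of $\eta$. In particular $\eta$ is not a cordon sanitaire, which is~\cite[Proposition~5.3]{DDZ}.
\end{remark}

\section{Optimal margins for bounded kernels}\label{sec:bounded}

From now on, we assume that $0\le\kk\le1$ and that $C(\eta)=\int(1-\eta)\rd\mu$, and we take $p=2$. The \emph{mass} of $\eta$ is $\int\eta\rd\mu$, and the \emph{sizes} of a cut $(A,B)$ are the masses $a$ and $b$ of $\eta\ind A$ and $\eta\ind B$. We measure leaks by fluxes:
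\[
 Q(B,A)=\int_{B\times A}\eta(x)\kk(x,y)\eta(y)\,\mu(\mathrm dx)\mu(\mathrm dy)
 \qquad\text{and}\qquad
 \Lambda=\sqrt{Q(A,B)\,Q(B,A)} .
\]
As $\Lambda\le\Lambda_2$, it is a weaker requirement for $\Lambda$ to be small. We sharpen the Harnack inequality in Section~\ref{sec:profile} and the resolvent bound in Section~\ref{sec:sharp-res}. We apply them to cordons in Section~\ref{sec:margin} and to the worst strategies in Section~\ref{sec:inherit}.

\subsection{Isoperimetric profiles}\label{sec:profile}

Fix a continuous concave function $\varphi\colon[0,1]\to\mathbb R_+$ with $\varphi(s)=\varphi(1-s)$ and $c_\varphi:=2\varphi(1/2)>0$. Thus $\varphi(s)\ge c_\varphi\min(s,1-s)$. Let $\Kh$ be the class of kernels $\kk\le1$, on arbitrary probability spaces, such that:
\[
 \kk(E^c,E)\ge h\,\varphi(\mu(E))\quad\text{whenever }0<\mu(E)<1 .
\]
These kernels are irreducible, and the class is stable under transposition. We set:
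\[
 L(s)=\int_0^s\frac{\mathrm dx}{\sqrt{\varphi(x)}}
 \qquad\text{and}\qquad
 \eh(x)=h^{x/\sqrt h}.
\]
The function $L$ is finite, continuous and increasing on $[0,1]$. Any fixed power of $h$ is of the form $\eh(o(1))$ as $h\to0$. In this section, ``for $h$ small'' refers to a threshold which depends \textbf{only on $\varphi$ and $\varepsilon$} (and on $M$ in the next lemma).

\begin{lemma}\label{lem:asymp}
Let $\varepsilon\in(0,1/2)$ and $M\ge1$. The following holds for $h$ small. Let $\kk\in\Kh$ and let $g\ge0$ be bounded with $\int g\rd\mu\ge h^5\norm g_\infty$. Suppose that $T(g\ind{Z^c})\le Mg$ for a set $Z$ with $\mu(Z)\le h^7$. Then:
\[
 g\dn(s)\ge\eh\Big(\frac{L(s)+\varepsilon}2\Big)\norm g_\infty\quad\text{for all }s\in(0,1-\varepsilon].
\]
\end{lemma}

\begin{proof}
Take $\norm g_\infty=1$ and $s_0=h^5/2$. As $\int g\rd\mu\le s_0+\mu(g\ge s_0)$, we have $g\dn(s_0)\ge s_0$. The kernel $W(x,y)=\kk(x,y)\ind{Z^c}(y)$ satisfies $T_Wg\le Mg$ and $W(E^c,E)\ge h\varphi(\mu(E))-h^7$ for $0<\mu(E)<1$.

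Fix $\delta\in(0,1/4)$. We apply Lemma~\ref{lem:harnack} on the intervals $[\alpha,2\alpha]$, where $\alpha=2^js_0\le\delta$, with $J=c_\varphi h\alpha/2$ and $\theta=1/4$. For $h$ small, we have $\theta\sqrt J/M\ge h^4$. The exponents add up to at most $9\sqrt{\delta/(c_\varphi h)}+O(\log(1/h))$. Hence $g\dn(\delta)\ge\eh(36\sqrt{\delta/c_\varphi}+o(1))$.

Next, fix $\theta\in(0,1/4]$ and a finite subdivision of $[\delta,1-\varepsilon]$. On each of its intervals $[\alpha,\beta]$, we apply Lemma~\ref{lem:harnack} with $J=(1-\theta)h\min_{[\alpha,\beta]}\varphi$. This gives:
\[
 g\dn(\beta)\ge\eh\bigg(\frac{1+3\theta}{2\sqrt{1-\theta}}\cdot\frac{\beta-\alpha}{\min_{[\alpha,\beta]}\sqrt\varphi}+o(1)\bigg)\,g\dn(\alpha).
\]
We multiply these inequalities up to the interval containing $s$. The exponents involve upper Riemann sums of $\varphi^{-1/2}$, which is continuous on $[\delta,1-\varepsilon]$. The result follows by choosing $\delta$, $\theta$ and the mesh small enough in terms of $\varphi$ and $\varepsilon$.
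\end{proof}

\begin{lemma}\label{lem:R0}
If $\kk\in\Kh$ and some set $A$ satisfies $\varepsilon\le\mu(A)\le1-\varepsilon$ with $\varepsilon>0$, then $R_0\ge c_\varphi\varepsilon h/2$.
\end{lemma}

\begin{proof}
Let $v>0$ satisfy $Tv=R_0v$, and set $\tau=v\dn(\varepsilon/2)>0$. Take $E=\{v\ge\tau\}$ if this set has measure less than $1$, and $E=\{v>\tau\}\cup A$ otherwise. In both cases $s=\mu(E)$ lies in $[\varepsilon/2,1)$, and we have $v\ge\tau$ on $E$ and $v\le\tau$ on $E^c$. So $\kk(x,E)\le Tv(x)/\tau\le R_0$ on $E^c$. Hence $c_\varphi hs(1-s)\le\kk(E^c,E)\le R_0(1-s)$.
\end{proof}

\subsection{Sharp bounds on the resolvent}\label{sec:sharp-res}

Set $\chi(\xi,r)=\norm{(r-TM_\xi)^{-1}\un}_\infty$ if $r>R_e(\xi)$, and $\chi(\xi,r)=\infty$ otherwise.

\begin{proposition}\label{prop:res}
Let $\varepsilon\in(0,1/2)$. The following holds for $h$ small. Let $\kk\in\Kh$ with $R_0\ge h^3$, and let $\xi$ be a strategy with mass $s\le1-\varepsilon$. Let $m\in[\varepsilon,1]$ with $m>s$, and set $r=R_e^\star(1-m)$.
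\begin{enumerate}[(i)]
\item If $m-s\ge\varepsilon$, then $1/\chi(\xi,r)\ge\eh\big(L(\frac{1+s}2)+\varepsilon\big)$.
\item If $\kk$ is symmetric, then both $r-R_e(\xi)$ and $1/\chi(\xi,r)$ are at least $(m-s)\,\eh(L(s)+\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $t=(m-s)/(1-s)\ge m-s$. The strategy $\xi_t$ has mass $m$, so $\rho_t=R_e(\xi_t)\le r\le1$. We also have $r\ge mR_0\ge\varepsilon h^3$. Fix $\delta\in(0,\varepsilon/4]$ such that $L(x+\delta)+\delta\le L(x)+\varepsilon/2$ for all $x\in[0,1-\delta]$. Notice that:
\begin{equation}\label{eq:room}
 \mu(G)\ge s+\delta\quad\Longrightarrow\quad\int_G(1-\xi)\rd\mu\ge\delta .
\end{equation}

We first prove (i). Take $u$ and $g$ from Lemma~\ref{lem:dual} with $f=\un$. As $\kk\le1$ and $g\ge1$, we have $\rho_t\norm u_\infty\le\int u\rd\mu$ and $\rho_t\norm g_\infty\le1+\int g\rd\mu\le2\int g\rd\mu$. Since $\rho_t\ge\varepsilon h^3$, Lemma~\ref{lem:asymp} applies to $g$ and, with the transposed kernel, to $u$. We use it with $M=2/\varepsilon$, $Z=\emptyset$ and $\delta$ in place of $\varepsilon$, at the point $\beta=(1+s+\delta)/2\le1-\delta$. We get:
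\[
 ug\ge\eh(L(\beta)+\delta)\,\norm u_\infty\norm g_\infty
\]
on a set of measure at least $2\beta-1=s+\delta$. By~\eqref{eq:dual} and~\eqref{eq:room}, we obtain $\frac12t\rho_t\delta\,\eh(L(\beta)+\delta)\norm g_\infty\le1$. This proves (i), because $\chi(\xi,r)\le\norm g_\infty$.

\medskip
We now prove (ii). Set $\rho=R_e(\xi)$. We claim that:
\begin{equation}\label{eq:gap}
 r-\rho\ge(m-s)\,\eh(L(s)+3\varepsilon/4).
\end{equation}
This is clear if $\rho\le r/2$. Otherwise, let $v\ge0$ satisfy $T(\xi v)=\rho v$ and $\norm v_\infty=1$, so that $\int v\rd\mu\ge\rho\ge\varepsilon h^3/2$. Set:
\[
 \tau=\tfrac12\,\eh\Big(\frac{L(s+\delta)+\delta}2\Big),\qquad Z=\{\xi<1/2,\ v\ge\tau\},\qquad Y=\int(1-\xi)v^2\rd\mu .
\]
If $\mu(Z)>h^7$, then $Y\ge h^7\tau^2/2$. Suppose instead that $\mu(Z)\le h^7$. As $v\le2\xi v+\tau$ on $Z^c$, the function $g=v+\tau$ satisfies $T(g\ind{Z^c})\le2\rho v+2\tau\le2g$. Lemma~\ref{lem:asymp} gives $g\dn(s+\delta)\ge2\tau$, so $\mu(v\ge\tau)\ge s+\delta$ and $Y\ge\delta\tau^2$ by~\eqref{eq:room}. Thus $Y\ge h^7\tau^2/2$ in both cases.

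The operator $TM_{\xi_t}$ is self-adjoint on $L^2(\xi_t\mu)$, with norm $\rho_t\le r$. Therefore:
\[
 r\int\xi_tv^2\rd\mu\ge\int\xi_tv\,T(\xi_tv)\rd\mu\ge\rho\int\xi v^2\rd\mu+2t\rho Y=\rho\int\xi_tv^2\rd\mu+t\rho Y .
\]
Hence $r-\rho\ge t\rho Y$, and~\eqref{eq:gap} follows. Finally, by self-adjointness, $w=(r-TM_\xi)^{-1}\un$ has norm at most $1/(r-\rho)$ in $L^2(\xi\mu)$. So $r\norm w_\infty\le1+\int\xi w\rd\mu\le2/(r-\rho)$, which completes the proof.
\end{proof}

\subsection{The margin of a leaky \emph{cordon sanitaire}}\label{sec:margin}

A small flux may be carried by a few individuals who have many contacts across the cut. We deal with them by counting them on both sides.

\begin{lemma}\label{lem:flux}
Let $(A,B)$ be a cut of $\eta$ and let $0<\delta\le R_e(\eta)/4$. There is a set $X$, with $\int_X\eta\rd\mu\le2\delta$, which has the following property. Let $r=R_e(\eta)+d$ with $d\ge0$. If $\gamma_A,\gamma_B>d$ satisfy $\chi(\eta\ind{A\cup X},r)\le1/\gamma_A$ and $\chi(\eta\ind{B\cup X},r)\le1/\gamma_B$, then:
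\[
 (\gamma_A-d)(\gamma_B-d)\le4\delta^{-2}\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Write $\rho=R_e(\eta)$, $\nu=\eta\mu$ and $K=TM_\eta$. Set $X_A=\{x\in A\,\colon\,K\ind B(x)>Q(A,B)/\delta\}$, define $X_B$ symmetrically, and let $X=X_A\cup X_B$. By Markov's inequality, $\nu(X_A)$ and $\nu(X_B)$ are at most $\delta$.

Let $v\ge0$ be an eigenfunction of $K$ for $\rho$; it is bounded. The operator $M_XKM_X$ has norm at most $2\delta\le\rho/2$ on $L^\infty$. So there is a unique bounded function $v_A$ such that:
\[
 v_A=v\text{ on }A\setminus X,\qquad v_A=0\text{ on }B\setminus X,\qquad\rho v_A=Kv_A\text{ on }X,
\]
and it is non-negative. Define $v_B$ symmetrically. By uniqueness on $X$, we have $v=v_A+v_B$.

Set $I=\int_{X_A}v_B\rd\nu$. As $v_B$ vanishes outside $B\cup X_A$, we have $Kv_B\le\norm{v_B}_\infty K\ind B+I$. Integrating over $X_A$ gives $\rho I\le Q(A,B)\norm{v_B}_\infty+\delta I$, whence $I\le Q(A,B)\norm{v_B}_\infty/\delta$. On $A\setminus X$, we therefore have:
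\[
 (\rho-K)v_A=-(\rho-K)v_B=Kv_B\le2\delta^{-1}Q(A,B)\norm{v_B}_\infty .
\]
Elsewhere, $(\rho-K)v_A\le0$. Now $Kv_A=TM_{\eta\ind{A\cup X}}v_A$, and the resolvent of this last operator at $r$ is positive. We deduce that:
\[
 \gamma_A\norm{v_A}_\infty\le d\norm{v_A}_\infty+2\delta^{-1}Q(A,B)\norm{v_B}_\infty .
\]
The same holds with $A$ and $B$ exchanged. As $v\ne0$, both norms are positive, and it remains to multiply the two inequalities.
\end{proof}

We treat two cases together by setting:
\begin{equation}\label{eq:kappa}
 \kappa(s)=L\Big(\frac{1+s}2\Big)\ \text{ for general kernels},\qquad
 \kappa(s)=L(s)\ \text{ for symmetric kernels}.
\end{equation}

\begin{theorem}[Margin of a leaky cordon]\label{th:margin}
Let $\varepsilon\in(0,1/2)$. For $h$ small, for every $\kk\in\Kh$, every strategy $\eta$ and every cut of $\eta$ with sizes $a\ge b\ge\varepsilon$, we have:
\[
 \Lambda\le\eh\Big(\frac{\kappa(a)+\kappa(b)}2+\varepsilon\Big)
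 \quad\Longrightarrow\quad
 D(\eta)\ge\eh(\kappa(a)+\varepsilon).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:R0}, we have $R_0\ge h^3$. Let $m=a+b$ and $r=R_e^\star(1-m)\ge\varepsilon h^3$, and suppose that $D(\eta)<\eh(\kappa(a)+\varepsilon)$. Then $R_e(\eta)\ge r/2$, so Lemma~\ref{lem:flux} applies with $\delta=h^6$ and $d=D(\eta)$. The masses of $\eta\ind{A\cup X}$ and $\eta\ind{B\cup X}$ are within $2h^6$ of $a$ and $b$. By Proposition~\ref{prop:res}, used with $\varepsilon/4$, we may take $\gamma_A=\eh(\kappa(a)+\varepsilon/2)$ and $\gamma_B=\eh(\kappa(b)+\varepsilon/2)$. Both exceed $2d$. Hence $\Lambda\ge h^6\sqrt{\gamma_A\gamma_B}/4$, which contradicts the assumption on $\Lambda$ for $h$ small.
\end{proof}

\subsection{The worst strategies inherit connectivity}\label{sec:inherit}

For symmetric kernels we can treat all cuts, however unbalanced.

\begin{theorem}[Inherited connectivity]\label{th:inherit}
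Let $\varepsilon\in(0,1/2)$. The following holds for $h$ small. Let $\kk\in\Kh$ be symmetric, and let $\eta$ be anti-Pareto optimal with cost $c\in[\varepsilon,1-\varepsilon]$. Every cut $(A,B)$ of $\eta$, with sizes $a\ge b>0$, satisfies:
\[
 Q(A,B)\ge b\,\eh\Big(\frac{L(a)+L(b)}2+\varepsilon\Big)\ge b\,\eh\Big(L\Big(\frac{1-c}2\Big)+\varepsilon\Big).
\]
\end{theorem}

\begin{proof}
Write $m=a+b=1-c$, $Q=Q(A,B)=\Lambda$ and $\rho=R_e(\eta)=R_e^\star(1-m)$. For $x\le m/2$, we have $x\le m-x\le1-x$, so $\varphi(m-x)\ge\varphi(x)$. Integrating $\varphi^{-1/2}$ gives $L(a)-L(m/2)\le L(m/2)-L(b)$, which is the second inequality. For the first one, we distinguish three cases.

\emph{Case 1: $R_0\ge h^3$ and $b\ge h^5$.} We have $\rho\ge\varepsilon h^3$, so Lemma~\ref{lem:flux} applies with $\delta=h^6$ and $d=0$. By Proposition~\ref{prop:res}~(ii), used with $\varepsilon/4$, we may take $\gamma_A=\frac12h^5\eh(L(a)+\varepsilon/2)$ and $\gamma_B=\frac12h^5\eh(L(b)+\varepsilon/2)$. So $Q\ge h^6\sqrt{\gamma_A\gamma_B}/2$, which is enough.

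\emph{Case 2: $R_0\ge h^3$ and $b<h^5$.} Let $v\ge0$ satisfy $T(\eta v)=\rho v$ and $\int\eta v^2\rd\mu=1$, so that $\norm v_\infty\le1/\rho$. Set $I=\int_B\eta v\rd\mu$. The eigenvalue equation gives $\rho I\le Q/\rho+bI$, whence $I\le2Q/\rho^2$. The set $B'=\{x\in B\,\colon\,v(x)\le2I/b\}$ satisfies:
\[
 \int_{B'}\eta\rd\mu\ge\frac b2
 \qquad\text{and}\qquad
 y:=\int_{B'}\eta v^2\rd\mu\le\frac{2I^2}b\le\frac{8Q^2}{b\rho^4}.
\]
For $\xi=\eta\ind{\Omega\setminus B'}$, the Rayleigh principle gives $R_e(\xi)\ge\int\xi v\,T(\xi v)\rd\mu\ge\rho-2\rho y$. By Proposition~\ref{prop:res}~(ii), we get $2\rho y\ge\frac b2\,\eh(L(m)+\varepsilon)$. Therefore $Q^2\ge b^2\rho^3\,\eh(L(m)+\varepsilon)/32$. This is enough, since $m-a<h^5$ and $\rho\geq\varepsilon h^3$.

\emph{Case 3: $R_0<h^3$.} By symmetry, $\kk(\Omega,\Omega)\le R_0$. So every set $E$ satisfies $\min(\mu(E),\mu(E^c))\le h^2/c_\varphi$. The sets of measure at most $h^2/c_\varphi$ are then stable under finite, hence countable, unions. The complement $\Omega_0$ of one with maximal measure is an atom of $\mu$. On $\Omega_0$, the strategy $\eta$ is a constant larger than $\varepsilon/2$. Moreover $\Omega_0\subset A$, because $a\ge\varepsilon/2$. For $E\subset\Omega_0^c$, we have:
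\[
 \kk(E,\Omega_0)\ge\kk(E,E^c)-\mu(E)h^2/c_\varphi\ge c_\varphi h\,\mu(E)/2.
\]
Thus $\kk(x,\Omega_0)\ge c_\varphi h/2$ on $B$, and $Q\ge c_\varphi\varepsilon hb/4$.
\end{proof}

\section{Optimality of the constants}\label{sec:examples}

The bounds of Section~\ref{sec:bounded} are attained by finite metapopulations.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $a\ge b>0$ with $a+b<1$, and let $\varepsilon>0$. The following holds for all sufficiently small $h$.
\begin{enumerate}[(i)]
\item In each of the two cases of~\eqref{eq:kappa}, there are $\kk\in\Kh$ and a strategy $\eta$ which has a cut with sizes $a,b$ and $\Lambda=0$, such that $D(\eta)\le\eh(\kappa(a)-\varepsilon)$.
\item There are a symmetric $\kk\in\Kh$ and an anti-Pareto optimal strategy with cost $1-a-b$, which has a cut with sizes within $\varepsilon$ of $a$ and $b$, such that $\Lambda\le\eh\big(\frac{L(a)+L(b)}2-\varepsilon\big)$.
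\end{enumerate}
\end{proposition}

\begin{remark}[Two profiles]\label{rem:profiles}
For $\varphi(s)=s(1-s)$, we have $L(s)=\arccos(1-2s)$. Theorems~\ref{th:margin} and~\ref{th:inherit} then give the bounds stated in Section~\ref{sec:intro-sharp}. They are optimal by Proposition~\ref{prop:sharp}, with $a=b=(1-c)/2$ in (ii).

The adjacency kernel of a strongly connected graph with $N$ nodes of mass $1/N$ belongs to $\mathcal K(N^{-2})$ for $\varphi=1$. A cordon with fixed sizes $a\geq b>0$ thus has deficit at least $N^{-(1+a+o(1))N}$, and at least $N^{-(2a+o(1))N}$ if the graph is non-oriented.
\end{remark}

We describe the common construction in Section~\ref{sec:chain}, and prove (i) and (ii) in Sections~\ref{sec:ex1} and~\ref{sec:ex2}. Fix a small $\delta>0$. Set $\tilde\varphi=\varphi+\delta$ and $\tilde L(s)=\int_0^s\tilde\varphi^{-1/2}$, so that $\tilde L\to L$ uniformly as $\delta\to0$. Below, $o(1)$ refers to $h\to0$ with $\delta$ fixed, and is uniform in all indices.

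\subsection{A core with a chain}\label{sec:chain}

Let $\psi\ge\tilde\varphi$ be continuous on $[0,1]$, and set $\Psi(s)=\int_0^s\psi^{-1/2}$. Divide $[0,1]$ into $\lfloor\Psi(1)/\sqrt h\rfloor$ intervals on which $\Psi$ has equal increments. Merge those meeting $[0,1/\log(1/h)]$ into one group, labelled $0$, and label the others $1,\dots,N$ from left to right. Let $\mu_i$ be the length of group $i$ and $x_i$ its right endpoint. Then $\mu_0\sim1/\log(1/h)$, and:
\begin{equation}\label{eq:grid}
 \mu_i=(1+o(1))\sqrt{h\psi(x_i)}\quad(i\geq1),\qquad i\sqrt h=\Psi(x_i)+o(1).
\end{equation}
The \emph{chain kernel} is the symmetric kernel whose non-zero entries are:
\[
 \kk(0,0)=1/2,\qquad\kk(0,1)=h^{1/4},\qquad\kk(i,i+1)=1\quad(1\le i<N).
\]
As $\psi\ge\varphi+\delta$, we have $\kk(i,i+1)\mu_i\mu_{i+1}\ge h\varphi(x_i)$ for all $i<N$ when $h$ is small.

\emph{Connectivity.} Lay the groups along $[0,1]$ in any order. Let $E$ be a non-empty proper set of groups, and let $z_1<\dots<z_n$ be the points which separate $E$ from $E^c$. Modulo $1$, the number $\mu(E)$ is an alternating sum of the $z_l$. The function $y\mapsto\varphi(\min(y,1/2))$ is non-negative, concave and non-decreasing, hence subadditive. Applying it to distances to $\mathbb Z$ gives:
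\begin{equation}\label{eq:subadd}
 \varphi(\mu(E))\le\sum_l\varphi(z_l).
\end{equation}
So $\kk(E^c,E)\ge h\varphi(\mu(E))$ as soon as, at each $z_l$, the flux from the adjacent group in $E$ to the adjacent group in $E^c$ is at least $h\varphi(z_l)$. In particular, the chain kernel belongs to $\Kh$.

\emph{Spectral radii.} Set $S_{ij}=\kk(i,j)\sqrt{\mu_i\mu_j}$. Then $R_e(\ind E)$ is the spectral radius of the principal submatrix $S_E$. The non-zero off-diagonal entries of $S$ are $h^{1/2+o(1)}$, and each group infects at most two others. For $E\ni0$ and $r\in[\mu_0/4,1]$, the Schur complement of $r-S_E$ on the index $0$ is:
\[
 f_E(r)=r-S_{00}-\sum_\omega r^{1-|\omega|}S(\omega).
\]
Here $\omega$ runs over the walks in $E$, of length $|\omega|\ge2$, which start from $0$ and stop at their first return to $0$, and $S(\omega)$ is the product of the entries along $\omega$. There are at most $2^n$ such walks of length $n$, and each one contributes $h^{(1/2+o(1))n}$. Thus $f_E'=1+o(1)$. Since $R_e(\ind E)\ge S_{00}=\mu_0/2$ is a zero of $f_E$, we get:
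\begin{equation}\label{eq:schur}
 f_E(r)=(1+o(1))\,(r-R_e(\ind E)).
\end{equation}
Let $0\in E\subset E'$, and let $n$ be the length of the shortest such walk in $E'$ which leaves $E$. Evaluating $f_E-f_{E'}$ at $r=R_e(\ind{E'})$ gives:
\begin{equation}\label{eq:walk}
 R_e(\ind{E'})-R_e(\ind E)=h^{(1/2+o(1))n}.
\end{equation}

\subsection{Cordons sanitaires which are nearly the worst}\label{sec:ex1}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}~(i)]
Let $\ell$ be the largest index with $x_\ell\le a$. Define $\eta=1$ on $E=\{0,\dots,\ell\}$, and choose $\eta_{\ell+1}$ so that $A=\{0,\dots,\ell+1\}$ has size $a$. Set $\eta=0$ on the groups $\ell+2$ and $N$. On the remaining groups take $\eta$ constant, so that $B=A^c$ has size $b$; this is possible since $a+b<1$. For both kernels below, $Q(A,B)=Q(B,A)=0$ and $D(\eta)\le R_0-R_e(\ind E)$.

In the symmetric case, take the chain kernel with $\psi=\tilde\varphi$. By~\eqref{eq:grid}, and~\eqref{eq:walk} with $n=2(\ell+1)$, we get $D(\eta)\le\eh(\tilde L(a)+o(1))$.

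In the general case, take $\psi(x)=\tilde\varphi(\min(x,1+a-x))$. This function equals $\tilde\varphi$ on $[0,a]$. By concavity and symmetry, it equals $\max(\tilde\varphi(x),\tilde\varphi(1+a-x))$ on $[a,1]$. Modify the chain kernel by setting $\kk(\ell,\ell+1)=0$ and $\kk(\ell,N)=1$. An infection which leaves $E$ can now return only through group $N$.

Let us check that this kernel is in $\Kh$. Let $F$ be a non-empty proper set of groups. If $\ell\in F$, we use~\eqref{eq:subadd} with the natural order, and the deleted transmission from $\ell+1$ to $\ell$ is not needed. If $\ell\notin F$, we use the order $0,\dots,\ell,N,N-1,\dots,\ell+1$, and no transmission from $\ell$ to $N$ is needed. In this order, groups $\ell$ and $N$ meet at $x_\ell$, and $\mu_\ell\mu_N\sim h\tilde\varphi(a)$ exceeds $h\varphi(x_\ell)$. For $\ell<i<N$, groups $i$ and $i+1$ meet at $1+x_\ell-x_i$, and $\mu_i\mu_{i+1}\sim h\psi(x_i)$ exceeds $h\varphi(1+x_\ell-x_i)$. So $\kk\in\Kh$.

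The proof of~\eqref{eq:walk} applies unchanged to this kernel, now with $n=N+\ell+1$. Since $\Psi(1)+\Psi(a)=2\tilde L(\frac{1+a}2)$, we get $D(\eta)\le\eh(\tilde L(\frac{1+a}2)+o(1))$. In both cases, it remains to take $\delta$ small.
\end{proof}

\subsection{Worst strategies which are nearly cordons sanitaires}\label{sec:ex2}

We put a core at each end of the chain and link the two cores very weakly. Their reproduction numbers are tuned to be so close that the worst strategies keep both of them.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}~(ii)]
Take $\psi=\tilde\varphi$, and also merge the intervals meeting $[1-1/\log(1/h),1]$ into a last group, again labelled $N$. Assume that $\delta<\tilde L(b)$, and set:
\[
 d_a=\eh(\tilde L(a)-\delta)\ \le\ d_b=\eh(\tilde L(b)-\delta).
\]
We use the symmetric kernel which agrees with the chain kernel, except that:
\[
 \kk(N-1,N)=h^{1/4},\qquad\kk(N,N)=\tau\in[1/3,2/3],\qquad S_{0N}=\sqrt{d_ad_b}.
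\]
It belongs to $\Kh$ by~\eqref{eq:subadd}.

For $i,j<N$, set $p_i=R_e(\ind{\{0,\dots,i\}})$ and $q_j=R_e(\ind{\{N-j,\dots,N\}})$. By~\eqref{eq:walk} and its mirror image, we have for $i<i'$ and $j<j'$:
\begin{equation}\label{eq:pq}
 p_{i'}-p_i=h^{(1+o(1))(i+1)}\qquad\text{and}\qquad q_{j'}-q_j=h^{(1+o(1))(j+1)}.
\end{equation}
Let $i_*$ and $j_*$ be the largest indices for which these two sets have measure at most $a$ and $b$. Then $i_*\sqrt h=\tilde L(a)+o(1)$ and $j_*\sqrt h=\tilde L(b)+o(1)$. We have $p_{i_*}=(1/2+o(1))\mu_0$ and $q_{j_*}=(\tau+o(1))\mu_0$, uniformly in $\tau$. By continuity, we can choose $\tau$ so that $q_{j_*}=p_{i_*}-d_b$.

For $i+j\le N-2$, let $r_{ij}=R_e(\ind{\{0,\dots,i\}\cup\{N-j,\dots,N\}})\ge\max(p_i,q_j)$. We take the Schur complement on $\{0,N\}$ and use~\eqref{eq:schur} to get:
\begin{equation}\label{eq:product}
 (r_{ij}-p_i)(r_{ij}-q_j)=(1+o(1))\,d_ad_b .
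\end{equation}
In particular, $y=r_{i_*j_*}-p_{i_*}\geq0$ satisfies $y(y+d_b)=(1+o(1))d_ad_b$. As $d_a\le d_b$, this forces $y\ge d_a/2$.

\medskip
Let $\eta$ be anti-Pareto optimal with cost $1-a-b$. Then $\rho=R_e(\eta)\ge r_{i_*j_*}\ge\mu_0/2$. We first determine the shape of $\eta$. By Remark~\ref{rem:recover}, the kernel is irreducible on $\{\eta>0\}$. So $\rho$ is a simple eigenvalue of $TM_\eta$, with an eigenvector $v\ge0$ which is positive on $\{\eta>0\}$. First-order perturbation theory gives:
\[
 \partial_lR_e(\eta)=\frac{\rho\,\mu_lv_l^2}{\sum_n\mu_n\eta_nv_n^2}.
\]
Hence $\eta_l>0$ and $v_n>v_l$ imply $\eta_n=1$: otherwise, moving some mass from $l$ to $n$ would increase $R_e$ at constant cost.

For $0<l<N$, the eigenvalue equation gives $\rho v_l\le O(h^{1/4})\max(v_{l-1},v_{l+1})$. If $\eta_l>0$, a neighbour of $l$ thus has a strictly larger value of $v$, and $\eta=1$ there. Repeating this argument, we see that $\eta=1$ on $\{0,\dots,l-1\}$ or on $\{l+1,\dots,N\}$.

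Let $i$ and $N-j$ be the first and the last index at which $\eta<1$. We have just shown that $\eta=0$ strictly between them. Moreover $i+j\le N-2$, because the cost is $1-a-b>0$ and all groups have measure $o(1)$. Set $A=\{0,\dots,i\}$ and $B=A^c$. Only the link between $0$ and $N$ contributes to the flux, so:
\[
 Q(A,B)\le\sqrt{d_ad_b}=\eh\Big(\frac{\tilde L(a)+\tilde L(b)}2-\delta\Big).
\]

It remains to estimate the masses $a'$ and $b'$ of $\eta\ind A$ and $\eta\ind B$. We have $r_{ij}\ge\rho\ge p_{i_*}+d_a/2$. By~\eqref{eq:pq}, we also have $p_i\le p_{i_*}+o(d_a)$ and $q_j\le q_{j_*}+o(d_b)$. Thus $r_{ij}-p_i\ge d_a/3$ and $r_{ij}-q_j\ge d_b/2$. Inserting these bounds in~\eqref{eq:product}, we obtain:
\[
 p_{i_*}-p_i\le r_{ij}-p_i\le3d_a\qquad\text{and}\qquad q_{j_*}-q_j\le r_{ij}-q_j\le4d_b .
\]
By~\eqref{eq:pq} and~\eqref{eq:grid}, this gives $\tilde L(a')\ge\tilde L(a)-\delta-o(1)$ and $\tilde L(b')\ge\tilde L(b)-\delta-o(1)$. Now $a'+b'=a+b$, and $\tilde L'\ge(1+\max\varphi)^{-1/2}$ for $\delta\le1$. So $a'$ and $b'$ are within $O(\delta)+o(1)$ of $a$ and $b$. We conclude by taking $\delta$ small.
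\end{proof}

\end{document}
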